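\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\xray}{\textsc{Xray}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Batched Conical Hull Algorithms and the Quantum Query Complexity of Separable Non-negative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \xray{} algorithm of Kumar, Sindhwani and Kambadur finds one anchor of a separable matrix each time it scans the $n$ columns, provided its selection rule has no ties. We show that a preconditioned detection step finds a constant fraction of the anchors needed to complete a basis, with no assumption on ties, rank or conditioning. For a matrix of rank $d$ with $r$ anchors, this reduces the number of iterations from $r$ to $r-d+O(\log d)$. It also gives a quantum algorithm that recovers all anchors exactly from $O(\sqrt{nd}\log\log d+(r-d)\sqrt n)$ column queries, whereas \xray{} with quantum maximum finding uses about $r\sqrt n$. A second algorithm uses $\widetilde O(d\sqrt{nr})$ queries. We prove that $\Omega(\sqrt{nr})$ queries are necessary, and that for $r=O(d)$ and $n\ge r^{11}$ the term $(r-d)\sqrt n$ is necessary as well, up to a factor $\sqrt{\log r}$.
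\end{abstract}

\section{Introduction}

A Non-negative Matrix Factorization (NMF) writes a matrix $X\in\R_+^{m\times n}$ as a product $WH$ of two non-negative matrices with a small inner dimension $r$. In geometric terms, it encloses the columns of $X$ in a cone with $r$ non-negative generators. The problem is NP-hard in general~\cite{Vav}, but it can be solved in polynomial time when the generators are themselves data points~\cite{DS,AGKM}.

\begin{defn}[Separability]
A column of $X$ is an \emph{anchor} if it generates an extreme ray of $\cone(X)$. The matrix is \emph{separable with $r$ anchors} if this cone has exactly $r$ extreme rays. The task is to output one column index for each of them.
\end{defn}

Throughout, $d=\rank X\le r$. The anchors may be linearly dependent, and we call $k=r-d$ the \emph{deficiency}.

The main theorem of Kumar, Sindhwani and Kambadur~\cite{KSK} says that each iteration of their algorithm \xray{} finds a new anchor, as long as the maximizer in its detection step is unique. The algorithm therefore performs $r$ searches over the $n$ columns, each depending on the result of the previous one. We ask how far these searches can be merged. The question matters most on a quantum computer, where $r$ successive searches cost about $r\sqrt n$ queries and $r$ simultaneous searches cost only $\sqrt{nr}$. \\

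{\bf Related Work}: \xray{} descends from the output-sensitive hull algorithms of Clarkson~\cite{Cl94} and Dul\'a et al.~\cite{DHV}. The successive projection algorithm~\cite{GV} and its non-negative version SNPA~\cite{Gil} also find one anchor per iteration, and they avoid the difficulty with ties by using strict convexity. Ellipsoidal preconditioning was introduced to improve noise tolerance when $r=d$~\cite{GV2,Miz}. In that case the exact minimum-volume ellipsoid already singles out all the anchors.

Running a one-anchor method with quantum maximum finding~\cite{DH} takes about $r\sqrt n$ column queries. We know of no better bound in the literature that holds in arbitrary dimension without further assumptions. Output-sensitive quantum algorithms exist for planar convex hulls, which is the case $d=3$~\cite{FGI,planar}. The quantum and quantum-inspired anchoring methods of~\cite{Du,Chen} use a different input model and need assumptions under which random projections expose every anchor. Quantum algorithms for spectral approximation and for the John ellipsoid appear in~\cite{AG,LSY}. Our preconditioner is an elementary routine of the same kind, with no logarithmic factors in $n$. \\

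{\bf Contributions}: Our upper bounds hold for every separable matrix, whatever its ties, duplicate columns or conditioning.
\begin{itemize}
\item[$\circ$] A single detection step raises the rank of the selected anchors by a constant fraction of what is missing. All anchors are found in $r-d+O(\log 2d)$ iterations (Theorem~\ref{thm:batch}).
\item[$\circ$] A quantum algorithm finds all anchors with
\[
O\Bigl(\min\bigl\{\sqrt{nd}\,\log\log 4d+k\sqrt n,\ \ d\sqrt{nr}\,\log^{5/2}n\bigr\}\Bigr)
\]
column queries (Theorems~\ref{thm:main} and~\ref{thm:low}).
\item[$\circ$] For $3\le d\le r\le n/2$, every quantum algorithm needs $\Omega(\sqrt{nr})$ queries. If $n\ge r^{11}$, it also needs $\Omega\bigl(\sqrt{nk\min\{k,d\}/\log r}\bigr)$ queries (Theorem~\ref{thm:lower}).
\item[$\circ$] Hence the query complexity is $\sqrt{nr}$ up to a factor $O(\log\log 4r)$ for linearly independent anchors, and up to a polylogarithmic factor in every fixed rank $d\ge3$. For $r=O(d)$ and $n\ge r^{11}$, it is $(\sqrt r+k)\sqrt n$ up to a factor $O(\sqrt{\log r})$.
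\end{itemize}

\section{Batched Conical Hull Algorithms}

{\bf An informal description}: Running the detection step of \xray{} with many residuals at once need not help, since one long anchor may win every comparison. We first change the metric so that no column is long while the data still extends in many orthogonal directions. A short vector cannot correlate well with many orthogonal directions, so the winners must span a large subspace. We project this subspace out and repeat. Once the selected anchors span the column space, at most $k$ anchors remain, and we find them one at a time. \\

{\bf Cones, Winners and Designs}: We assume that $n\ge2$ and that $X$ has no zero column. Logarithms are to base $2$. Let $Y_j=X_j/(\mathbf 1^TX_j)$. Column $j$ is an anchor exactly when $Y_j$ is a vertex of $\conv(Y)$. Let $A^*$ contain the smallest index of each vertex, so that $|A^*|=r$. The \emph{winner} of a function $\varphi:\R^m\to\R$ is the index $j$ that maximizes $(\varphi(Y_j),\|Y_j\|_2^2,-j)$ lexicographically.

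Let $Z_1,\dots,Z_n$ span a space of dimension $e\ge1$. A \emph{design} is a matrix
\[
M=\sum_j\mu_jZ_jZ_j^T,\qquad \mu_j\ge0,\qquad \sum_j\mu_j\le e,
\]
stored together with the columns in the support of $\mu$. The \emph{leverage} of a vector $z$ is $\tau_M(z)=z^TM^+z$ if $z$ is in the range of $M$, and $\infty$ otherwise. Equivalently, it is the least $\tau\ge0$ with $zz^T\preceq\tau M$. Leverage does not increase when $M$ grows, and $\sqrt{\tau_M}$ is a norm on the range of $M$.

\subsection{Algorithm Description and Correctness Result}

\begin{algorithm}[h]
\caption{Batched detection of anchors}\label{alg:batch}
{\bf Input:} $X$ and $r$. \quad {\bf Initialize:} compute $d$ and set $A=\emptyset$.

{\bf While} $e:=d-\rank Y_A>0$:
\begin{enumerate}
\item {\it Projection} (implicit). Let $Z_j$ be the component of $Y_j$ orthogonal to the span of $Y_A$.
\item {\it Preconditioning.} Find a design $M$ with $\tau_M(Z_j)\le32$ for all $j$. Put $\langle a,b\rangle=a^TM^+b$.
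\item {\it Residuals.} For $i=1,\dots,\lceil e/2\rceil$, project the vectors $Z_j$ in the support of $M$ orthogonally to $R_1,\dots,R_{i-1}$, and let $R_i$ be the longest result. Lengths and angles refer to $\langle\cdot,\cdot\rangle$.
\item {\it Detection.} For all $i$ at once, add to $A$ the winner of the linear function $Y_j\mapsto\langle R_i,Z_j\rangle$.
\end{enumerate}
{\bf While} $|A|<r$: add to $A$ the winner of $\dist(\cdot,\conv(Y_A))$.
\end{algorithm}

The analysis of Algorithm~\ref{alg:batch} uses two lemmas. The first is the tie-breaking argument of SNPA~\cite{Gil}, on which our second loop is modeled. The second is a version of the determinant argument for ellipsoidal rounding~\cite{Kha,TY}.

\begin{lem}\label{lem:winner}
The winner of a convex function belongs to $A^*$.
\end{lem}
\begin{proof}
Suppose the winner $j$ is not an anchor. Then $Y_j$ is a convex combination, with positive weights, of at least two distinct vertices. By convexity and maximality, $\varphi$ takes the value $\varphi(Y_j)$ at all of them. By strict convexity, one of them has a larger norm than $Y_j$, a contradiction. The last key selects the smallest index of the vertex.
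\end{proof}

\begin{lem}[Contraction]\label{lem:contract}
Let $M$ be a design with leverage at most $C\ge1$ on a set $P$ of columns. Start with $M'=M$, and while some $j\in P$ has $\tau_{M'}(Z_j)>\sqrt C$, add $Z_jZ_j^T$ to $M'$. In any order, this stops after fewer than $3e$ additions. The matrix $M'/4$ is then a design with leverage at most $4\sqrt C$ on $P$.
\end{lem}
\begin{proof}
Take determinants on the range of $M$, which contains $Z_j$ for all $j\in P$. Each addition multiplies the determinant by more than $1+\sqrt C$. After $g$ additions, the trace of $M^+(M'-M)$ is at most $gC$. The AM--GM inequality gives
\[
(1+\sqrt C)^g\le\frac{\det M'}{\det M}\le\Bigl(1+\frac{gC}{e}\Bigr)^e .
\]
This fails at $g=3e$, because $(1+\sqrt C)^3>1+3C$. The total weight of $M'$ is therefore less than $4e$.
\end{proof}

A contraction replaces $C/16$ by its square root. Thus $O(\log\log C)$ contractions reduce any bound $C>32$ to $32$. Starting from uniform weights shows that the design required in Step 2 exists.

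\begin{thm}\label{thm:batch}
Every column selected by Algorithm~\ref{alg:batch} is an anchor that was not selected in an earlier iteration. Each iteration of the first loop increases $\rank Y_A$ by at least $e/128$. The algorithm ends with $A=A^*$ after at most $r-d+O(\log 2d)$ iterations.
\end{thm}
\begin{proof}
All selected indices lie in $A^*$ by Lemma~\ref{lem:winner}. Consider an iteration of the first loop. We work in the $e$-dimensional span of the $Z_j$, with inner product $\langle\cdot,\cdot\rangle$ and associated norm $\|\cdot\|$. There $\|Z_j\|^2\le32$ for all $j$, and $\sum_j\mu_j\langle Z_j,a\rangle^2=\|a\|^2$ for all $a$.

After $i-1$ orthogonal directions have been projected out, the $\mu$-weighted sum of squared lengths is $e-i+1\ge e/2$. Since $\sum_j\mu_j\le e$, we get $\|R_i\|^2\ge1/2$. The vectors $q_i=R_i/\|R_i\|$ are orthonormal. The column that produced $R_i$ has inner product $\|R_i\|$ with $q_i$, so the winner $j_i$ satisfies
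\[
\langle q_i,Z_{j_i}\rangle\ge 1/\sqrt2 .
\]
In particular $Z_{j_i}\ne0$, so $j_i$ is new. Let $\Pi$ be the orthogonal projector onto the span of all the $Z_{j_i}$. Then $\|\Pi q_i\|^2\ge\langle q_i,Z_{j_i}\rangle^2/\|Z_{j_i}\|^2\ge1/64$. The rank of $Y_A$ increases by
\[
\operatorname{tr}\Pi\ \ge\ \sum_{i\le\lceil e/2\rceil}\|\Pi q_i\|^2\ \ge\ e/128 .
\]

The first loop therefore ends after $O(\log 2d)$ iterations, with $|A|\ge d$. A missing vertex has positive distance from $\conv(Y_A)$, so each iteration of the second loop adds a new element of $A^*$.
\end{proof}

\subsection{Scalability and Quantum Implementation}

A \emph{column query} is the unitary $\ket{j,a}\mapsto\ket{j,a\oplus X_j}$, where the entries of $X$ are rational and written in binary. We count only queries. We use two standard facts about searching $N$ items.
\begin{itemize}
\item If $v\ge1$ items are marked, one of them can be found with an expected $O(\sqrt{N/v})$ queries, without knowing $v$~\cite{BBHT}.
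\item Whether any item is marked can be decided with error $\eta\le1/2$ using $O(\sqrt{N\log(1/\eta)})$ queries~\cite{BCWZ}.
\end{itemize}
Expected costs below refer to the ideal run in which these decisions are always correct. The actual run agrees with the ideal run until its first wrong decision. Stopping at a large constant multiple of the expected cost gives a worst-case bound, with an arbitrarily small constant increase in the error.

A \emph{sweep} over a set $P$ of columns is a process of the following kind. Whether $j\in P$ is marked is determined by $j$, $X_j$ and a classical state. Processing a marked column updates the state, unmarks that column, and marks no new column. The sweep ends when nothing is marked. Retrieving all columns with a given property is a sweep, and so is a contraction. Classically, one scan of $P$ completes a sweep.

\begin{lem}\label{lem:sweep}
A sweep that takes at most $g$ steps in any order can be completed with error $\eta\le1/2$ at expected cost $O\bigl(\sqrt{|P|(g+\log(1/\eta))}\bigr)$. The value of $g$ need not be known.
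\end{lem}
\begin{proof}
In step $i$, interleave the search with the decision procedure, run with error $\eta/(2i^2)$. End the step when a marked column is found, and end the sweep if the decision is that none exists. The errors sum to less than $\eta$. The numbers of marked columns in the successful steps are at most $g$ distinct positive integers. These steps therefore cost $O(\sum_{v\le g}\sqrt{|P|/v})=O(\sqrt{|P|g})$. The last step costs $O(\sqrt{|P|\log((g+1)/\eta)})$.
\end{proof}

Order the columns at random, and let $P_l$ consist of the first $\min\{2^l-1,n\}$ of them. The next lemma is the usual backwards analysis of random sampling, as in~\cite{Cl95}.

\begin{lem}\label{lem:back}
Suppose every set $S$ of columns has a distinguished subset $\mathcal B(S)$ of size at most $u$, fixed independently of the order. Then the expected number of $j\in P_{l+1}\setminus P_l$ with $j\in\mathcal B(P_l\cup\{j\})$ is at most $u$.
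\end{lem}
\begin{proof}
There are at most $|P_l|+1$ new positions. Let $j$ be the column in one of them. Given the set $P_l\cup\{j\}$, the column $j$ is uniform in it. It is therefore distinguished with probability at most $u/(|P_l|+1)$.
\end{proof}

\begin{lem}\label{lem:tools}
Each of the following tasks can be carried out with error $\eta\le1/2$.
\begin{enumerate}
\item[(a)] Given $u$ total orders on the pairs $(j,X_j)$, find the maximum of each, at expected cost $O\bigl(\sqrt{n(u+\log(1/\eta))}\bigr)$.
\item[(b)] Find a design with leverage at most $32$ on all columns, at expected cost $O\bigl(\sqrt{n(e+\log(1/\eta))}\,\log\log4e\bigr)$.
\end{enumerate}
\end{lem}
\begin{proof}
Draw a fresh random order and solve the task on $P_0=\emptyset,P_1,P_2,\dots$ in turn, until all columns are included. Since the sizes grow geometrically, $\sum_l|P_l|\le3n$, and for $x\ge1$,
\begin{equation}\label{eq:geo}
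\sum_{l\ge1}\sqrt{|P_l|\bigl(x+\log(n/|P_l|)\bigr)}=O(\sqrt{nx}).
\end{equation}

(a) Retrieve every column of $P_{l+1}$ that beats all of $P_l$ in some order. Apply Lemma~\ref{lem:back} with $\mathcal B(S)$ the set of maxima of $S$. It shows that at most $u$ columns are retrieved in expectation. Use Lemma~\ref{lem:sweep} with error $\eta|P_{l+1}|/(3n)$, followed by Jensen's inequality and~\eqref{eq:geo}.

(b) Start with $M=0$, and suppose that $M$ has leverage at most $32$ on $P_l$. Retrieve
\[
E=\{j\in P_{l+1}:\tau_M(Z_j)>32e^2\}.
\]
Let $\mathcal B(S)\subseteq S$ index a basis of the span of $Z_S$ that has maximum volume, with ties broken by index. If $j\notin\mathcal B(P_l\cup\{j\})$, Cramer's rule writes $Z_j$ as a combination of at most $e$ columns of $Z_{P_l}$ with coefficients in $[-1,1]$. The triangle inequality then gives $j\notin E$. By Lemma~\ref{lem:back}, $\Ex|E|\le e$.

If $E$ is not empty, replace $M$ by
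\[
\frac12\Bigl(M+\frac{e}{|E|}\sum_{j\in E}Z_jZ_j^T\Bigr).
\]
In either case we now have a design with leverage at most $64e^2+2|E|$ on $P_{l+1}$. Contract on $P_{l+1}$ until this bound is at most $32$. By Jensen's inequality, the expected number of contractions is $O(\log\log4e)$, and each has fewer than $3e$ steps. Give each sweep at this level the error $\eta|P_{l+1}|/(cn\log\log4e)$, for a large constant $c$. The total error is at most $\eta$, and the cost follows from Lemma~\ref{lem:sweep} and~\eqref{eq:geo}.
\end{proof}

Part (a) is a close relative of the algorithm of D\"urr et al.~\cite{DHHM} for minima of different types.

\begin{thm}\label{thm:main}
A quantum algorithm, given $r$, finds the anchors of any separable matrix of rank $d$ with probability at least $2/3$, using
\[
O\bigl(\sqrt{nd}\,\log\log4d+(r-d)\sqrt n\bigr)
\]
column queries.
\end{thm}
\begin{proof}
Find a basis of the column space by the sweep that marks the columns outside the span of those retrieved so far. With error $1/100$, this has expected cost $O(\sqrt{nd})$. We cut it off after $O(\sqrt{nr})$ queries, which is within the stated bound because $\sqrt r\le\sqrt d+k$.

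Implement the first loop of Algorithm~\ref{alg:batch} by Lemma~\ref{lem:tools} with $\eta=1/(100d)$. Steps 1 and 3 need no queries. There are at most $d$ iterations, so the total error is at most $1/50$. By Theorem~\ref{thm:batch}, the successive values of $e$ decrease geometrically. The expected cost is therefore
\[
O\Bigl(\log\log4d\sum_e\sqrt{n(e+\log 2d)}\Bigr)=O(\sqrt{nd}\,\log\log4d).
\]

In the second loop we avoid error reduction by tolerating wrong answers. Keep a pool $S$, initially equal to $A$, and perform $40k$ trials. Each trial uses $O(\sqrt n)$ queries to find the winner of $\dist(\cdot,\conv(Y_S))$ with probability at least $1/2$, and adds whatever column it returns to $S$. While a vertex is missing, a successful trial adds a missing vertex by Lemma~\ref{lem:winner}, even if $S$ contains non-anchors. At most $k$ vertices are missing at the start, so the expected number of trials needed is at most $2k$. By Markov's inequality, $40k$ trials suffice with probability at least $19/20$. Finally, output the vertices of $\conv(Y_S)$, which requires no queries.
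\end{proof}

{\bf Remarks}: (1) With classical scans in place of quantum searches, Algorithm~\ref{alg:batch} never errs. It reads an expected $n\bigl(r-d+O(\log2d\,\log\log4d)\bigr)$ columns, compared with $nr$ for \xray. We do not claim a saving in arithmetic operations. (2) The query bounds do not depend on the length of the entries.

\subsection{A Variation for Low Rank}

When $r$ is much larger than $d$, the second loop dominates the cost. In this regime we sample exterior columns and find, for all of them at once, simplices of anchors that contain them. The simplices come from the lifting that defines the furthest-site Delaunay triangulation. We find them by a form of Clarkson's reweighting~\cite{Cl95}, with weights recomputed on demand as in~\cite{AKZ}.

Fix a basis $b_1,\dots,b_d$ of columns. For a column $i$ and a set $S\supseteq\{i,b_1,\dots,b_d\}$, consider the linear program
\begin{equation}\label{eq:lp}
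\max_{h\ge0}\ \sum_{j\in S}w_jh_j\quad\text{subject to}\quad\sum_{j\in S}h_jY_j=Y_i+\sum_{l=1}^d\epsilon^lY_{b_l},\qquad\text{where } w_j=\|Y_j\|_2^2+\epsilon^j .
\end{equation}
Here $\epsilon>0$ is arbitrarily small and is handled symbolically. The program is feasible and bounded. For any basis, the basic variables and the reduced costs of the other columns are non-zero polynomials in $\epsilon$. Hence the optimal basis is unique and is the same for all small $\epsilon$. The primal solution and the dual solution $c$, taken in the column space, are unique as well. Since $c$ is determined by the basis, it has at most $n^d$ possible values.

Put $V(c)=\{j\le n:c^TY_j<w_j\}$. This set is disjoint from $S$. Let $J(i)$ be the optimal basis when $S$ consists of all columns.

\begin{lem}\label{lem:lp}
We have $J(i)\subseteq A^*$ and $Y_i\in\conv(Y_{J(i)})$. If $J(i)\subseteq S$, then $V(c)$ is empty. Otherwise $V(c)$ meets $J(i)$.
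\end{lem}
\begin{proof}
Replacing a non-anchor by a convex combination of vertices increases the objective, by strict convexity. So does replacing a copy of a vertex by its first copy. Hence $J(i)\subseteq A^*$. Letting $\epsilon\to0$ gives $Y_i\in\conv(Y_{J(i)})$.

If $J(i)\subseteq S$, then $J(i)$ is also the optimal basis for $S$, so $c$ is the dual solution of the full program and $V(c)=\emptyset$. Suppose instead that $V(c)\cap J(i)=\emptyset$, and let $h^*$ solve the full program. The optimal value on $S$ is $\sum_jh_j^*c^TY_j\ge\sum_jh_j^*w_j$. So $S$ attains the full optimum, and uniqueness gives $J(i)\subseteq S$.
\end{proof}

\begin{algorithm}[h]
\caption{Anchors of a low-rank matrix}\label{alg:low}
{\bf Initialize:} the pool $S=\{b_1,\dots,b_d\}$.

{\bf For} each phase $l=0,\dots,\lceil\log n\rceil$:
\begin{enumerate}
\item Select each column outside $\conv(Y_S)$ independently with probability $p_l=\min\{1,2^l/n\}$. Add the selected columns to $S$ and declare them active.
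\item Repeat the following round while some column is active.
\begin{enumerate}
\item For each active $i$, compute the dual solution $c_i$ of~\eqref{eq:lp}. Deactivate $i$ if $V(c_i)=\emptyset$.
\item For each active $i$ and each $j\in V(c_i)$, toss a coin with success probability $\min\{1,p_{ij}\}$. Here $p_{ij}=2^v/n$, where $v$ is the number of earlier coins for the pair $(i,j)$. On success, add $j$ to $S$.
\end{enumerate}
\end{enumerate}
{\bf Output:} the vertices of $\conv(Y_S)$.
\end{algorithm}

\begin{thm}\label{thm:low}
A quantum algorithm, given $r$, finds the anchors of any separable matrix of rank $d$ with probability at least $2/3$, using $O(d\sqrt{nr}\,\log^{5/2}n)$ column queries.
\end{thm}
\begin{proof}
The last phase of Algorithm~\ref{alg:low} selects every exterior column, so the output is correct. The basis is found as in Theorem~\ref{thm:main}. Random numbers for all indices are drawn classically, and $p_{ij}$ can be computed from $j$, $X_j$ and the earlier values of $c_i$. Thus Steps 1 and 2(b) are sweeps, with marks defined by the state at the start of the step. Step 2(a) is Lemma~\ref{lem:tools}(a), applied to the scores $w_j-c_i^TY_j$. We run every call with an error that is a sufficiently small inverse polynomial in $n$.

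\emph{Cost of a round.} Fix a column $i$ and a possible dual solution $c$. Consider the coins tossed for pairs $(i,j)$ with $j\in V(c)$, and let $\sigma$ be the running sum of their success probabilities. Since $(1-p)\exp(p)\le1$, the quantity $\exp(\sigma)\cdot\mathbf 1[\text{all these coins have failed}]$ is a supermartingale. It ever reaches $100n^{d+1}$ with probability at most $1/(100n^{d+1})$. Whenever $c_i=c$, the set $V(c)$ is disjoint from $S$. All these coins have then failed, and $\sigma=\sum_{j\in V(c)}(p_{ij}-1/n)$. By a union bound over $i$ and $c$, with probability at least $0.99$ we always have
\[
\sum_{j\in V(c_i)}p_{ij}\le1+\ln(100n^{d+1})=O(d\log n).
\]
We count a violation of this bound as a failure. Until one occurs, a round with $u$ active columns has expected cost $O(\sqrt{nud\log n})$.

\emph{Cost of a phase.} For a selected column $i$, let $k_i=|J(i)\setminus S|$, with $S$ as it was before Step 1. Then $1\le k_i\le d$. Let $\kappa=\sum_ik_i$. A pair $(i,j)$ receives at most $\lceil\log n\rceil+1$ coins before $j$ joins $S$. By Lemma~\ref{lem:lp}, column $i$ is active for $O(k_i\log n)$ rounds, and $J(i)\subseteq S$ afterwards. The phase thus has $O(d\log n)$ rounds, and the numbers of active columns in these rounds sum to $O(\kappa\log n)$. By Cauchy--Schwarz, the expected cost of the phase, including Step 1, is
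\[
O\bigl(d\,\Ex\sqrt{n(\kappa+1)}\,\log^{3/2}n\bigr).
\]

\emph{Bounding $\kappa$.} It remains to show that $\Ex\kappa\le r$ in every phase. In phase $0$ we have $\Ex\kappa\le d$. For phase $l+1$, fix $a\in A^*$ and condition on the state at the start of phase $l$. Let $v$ be the number of columns $i$ that are exterior at that time and have $a\in J(i)$. If phase $l$ selects any of them, then $a$ joins $S$. Since the set of exterior columns only shrinks, the expected contribution of $a$ to $\kappa$ in phase $l+1$ is at most
\[
(1-p_l)^v\,p_{l+1}v\le2p_lv\exp(-p_lv)\le1 .
\]
Summing over $A^*$ gives $\Ex\kappa\le r$. Summing the costs of the $O(\log n)$ phases completes the proof.
\end{proof}

\section{Lower Bounds}

We now show that the separate searches in the second loop of Algorithm~\ref{alg:batch} cannot be avoided in general. We first prove that following pointers through an unordered list requires a new search at every step. We then encode the pointers as anchors.

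\subsection{Following pointers in an unordered list}

A \emph{cell} is a triple $c=(a,i,b)\in[g]\times[L]\times[B]$, consisting of a chain, a level and a key. There are $K=gLB$ cells. A function $f$ from cells to $[B]$ defines $g$ \emph{paths} by
\[
b_{a,0}=1,\qquad b_{a,i}=f(a,i,b_{a,i-1}).
\]
The $gL$ cells $(a,i,b_{a,i-1})$ are the \emph{path cells}. Let $f$ be uniformly random. A \emph{random list} consists of records $(c,f(c))$ whose cells $c$ are independent and uniform.

The proof below applies Zhandry's recording technique~\cite{Zha} twice. The first application is to the list, in the form for non-uniform distributions given in~\cite{HM}. The second is to $f$, where we measure progress by the length of the recorded paths, as is done for hash chains in~\cite{CFHL}.

\begin{lem}\label{lem:chain}
Let $B\ge50g^2L^9$. A quantum algorithm that queries a random list of any length, and outputs all $g$ paths with probability at least $1/2$, makes more than $L\sqrt{gK}/100$ queries.
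\end{lem}
\begin{proof}
Suppose that it makes $q\le L\sqrt{gK}/100$ queries.

\emph{Step 1: removing the list.} Let $\ket{\psi_f}=K^{-1/2}\sum_c\ket{c,f(c)}$, and let $\ket\bot$ be an additional basis state. Let $\mathsf U_f$ exchange these two vectors and fix their orthogonal complement. Keep one register for each list position, initially in the state $\ket\bot$. To answer a query to position $j$, apply $\mathsf U_f$ to register $j$, add its content to the answer register, and apply $\mathsf U_f$ again. With controlled swaps, this takes two calls to $\mathsf U_f$ even when $j$ is in superposition.

Since $\mathsf U_f^2=I$, this operation is an ordinary read conjugated by $\mathsf U_f$ on all the registers. The output is therefore distributed as if every register held $\ket{\psi_f}$, that is, as for a random list. We obtain an algorithm with the same success probability that accesses $f$ only through $2q$ calls to $\mathsf U_f$.

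\emph{Step 2: recording $f$.} Give each cell a register with basis $\ket\emptyset,\ket1,\dots,\ket B$. Initialize it to $\ket+=B^{-1/2}\sum_{\beta\in[B]}\ket\beta$, which purifies the choice of $f$. Let $\mathsf C_c$ be the isometry that copies the basis value of register $c$ into a fresh register. Let
\[
w=\ket\emptyset-\ket+,\qquad \mathsf S=I-ww^*,
\]
so that $\mathsf S$ exchanges $\ket\emptyset$ and $\ket+$. Conjugate the computation by $\mathsf S$ on every cell register. All cells then start empty, and a call to $\mathsf U_f$ becomes
\[
\mathsf U=I-(\mathsf E-\mathsf V)(\mathsf E-\mathsf V)^*,\qquad
\mathsf V=K^{-1/2}\sum_c\ket c\otimes\widetilde{\mathsf C}_c,\qquad
\widetilde{\mathsf C}_c=(\mathsf S\otimes I)\,\mathsf C_c\,\mathsf S .
\]
Here $\mathsf E$ appends $\ket\bot$. The isometries $\mathsf E$ and $\mathsf V$ have orthogonal ranges, so $\|\mathsf E-\mathsf V\|=\sqrt2$. Each of $\mathsf V$ and $\mathsf V^*$ changes the number of non-empty cells by at most one. Hence at most $s=4q$ cells are ever non-empty.

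In a basis state, follow each chain from $(a,1,1)$ until it meets an empty cell or completes level $L$. Call the cells visited \emph{reached}. Let $\mathsf N$ be the diagonal operator that counts the reached non-empty cells. Its expectation starts at $0$, and only calls to $\mathsf U$ can change it.

\emph{Step 3: one call makes little progress.} Let $\Pi_c$ project onto the basis states in which $c$ is reached, and let $\mathsf P_c$ project onto those in which $c$ is empty. Whether $c$ is reached depends only on the other cells. Fix their values, with at most $s$ of them non-empty. If $c$ is not reached, then $\mathsf N$ is constant on register $c$. If $c$ is reached, then on this register
\[
\mathsf N=\text{constant}-\mathsf P_c+\Delta ,
\]
where $\Delta$ counts the reached non-empty cells after $c$ in its chain. The operator $\Delta$ is diagonal with entries in $[0,L]$. It vanishes on $\ket\emptyset$, and it vanishes on $\ket\beta$ unless $\beta$ points to a non-empty cell. Thus
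\[
\|\Delta w\|\le L\sqrt{s/B},\qquad \|\Delta\mathsf S-\mathsf S\Delta\|\le2\sqrt2\,L\sqrt{s/B}.
\]
Copying commutes with diagonal operators, so $\|\Delta\widetilde{\mathsf C}_c-\widetilde{\mathsf C}_c\Delta\|\le4\sqrt2\,L\sqrt{s/B}$. Also $\|\mathsf P_c\widetilde{\mathsf C}_c\|=\|(\bra+\otimes I)\mathsf C_c\|=B^{-1/2}$. For every vector $\psi$ with at most $s$ non-empty cells, it follows that
\[
\|(\mathsf N\widetilde{\mathsf C}_c-\widetilde{\mathsf C}_c\mathsf N)\psi\|\le\|\mathsf P_c\Pi_c\psi\|+\rho\|\Pi_c\psi\|,\qquad \rho=B^{-1/2}+4\sqrt2\,L\sqrt{s/B}.
\]
From $s\le gL^{3/2}\sqrt B/25$ and $B\ge50g^2L^9$ we get $\rho\sqrt L\le1$. A chain has at most $L$ reached cells, and at most one of them is empty. Therefore $\sum_c\Pi_c\preceq gL\,I$ and $\sum_c\mathsf P_c\Pi_c\preceq g\,I$. The operator $\mathsf A=\mathsf N\mathsf V-\mathsf V\mathsf N$ consequently satisfies
\[
\|\mathsf A\psi\|\le K^{-1/2}\bigl(\sqrt g+\rho\sqrt{gL}\bigr)\|\psi\|\le2\sqrt{g/K}\,\|\psi\| .
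\]
Taking adjoints gives the same bound for $\mathsf A^*$ on vectors with at most $s-1$ non-empty cells. Before any call, at most $s-2$ cells are non-empty. Since
\[
\mathsf N\mathsf U-\mathsf U\mathsf N=\mathsf A(\mathsf E-\mathsf V)^*-(\mathsf E-\mathsf V)\mathsf A^*,
\]
a call changes the expectation of $\mathsf N$ by at most $4\sqrt2\sqrt{g/K}$. The final expectation is at most $8\sqrt2\,q\sqrt{g/K}<gL/8$.

\emph{Step 4: success requires progress.} An output names $gL$ distinct cells $c$ and a value $\beta_c$ for each. It is correct on the range of the projector $\bigotimes_c\mathsf S\ket{\beta_c}\bra{\beta_c}\mathsf S$. Since $\|\mathsf S\ket\beta-\ket\beta\|=\sqrt{2/B}$, this projector is within $gL\sqrt{2/B}\le1/5$ of $\bigotimes_c\ket{\beta_c}\bra{\beta_c}$ in operator norm. On the range of the latter, $\mathsf N=gL$. The final expectation of $\mathsf N$ is therefore at least $(1/\sqrt2-1/5)^2gL>gL/4$, which contradicts Step 3.
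\end{proof}

\subsection{Encoding pointers as anchors}

\begin{lem}\label{lem:embed}
Let $B\ge g$. There are $4L+2$ fixed vectors in $\R_+^{2L+3}$, and a rule that assigns four vectors in $\R_+^{2L+3}$ to each possible record, with the following property. If a list contains the record of every path cell of $f$, then the resulting matrix has rank $2L+3$ and exactly $4gL+4L+2$ extreme rays. Its anchors are the fixed vectors and the vectors of the path cells.
\end{lem}
\begin{proof}
Use variables $\xi=(\theta,x_1,y_1,\dots,x_L,y_L)$ in the box $\Omega=[-2B^2,2B^2]^{2L+1}$, and put $(x_0,y_0)=(1,1)$. Let
\[
\ell_b(x,y)=y-2bx+b^2,\qquad \Lambda=12B^3,\qquad \gamma=1/(2\Lambda).
\]
Note that $\ell_b(b',b'^2)=(b-b')^2$. To the record with cell $(a,i,b)$ and value $\beta$ assign the four affine functions
\begin{equation}\label{eq:phi}
\varphi(\xi)=C(2a\theta-a^2)+\gamma^i\bigl(\pi-4B^2\ell_b(x_{i-1},y_{i-1})\bigr),\qquad \pi\in\{\pm(x_i-\beta),\ \pm(y_i-\beta^2)\}.
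\end{equation}
Choose the integer $C$ larger than twice the absolute value of the second summand, over all possible records and all $\xi\in\Omega$. Call the functions of the path cells \emph{path functions}.

The generators of our cone are the affine functions $z-\varphi(\xi)$ of $(z,\xi)$, together with the $4L+2$ fixed box functions $2B^2\pm\xi_l$. Represent each by its values at $2L+3$ fixed, affinely independent rational points with $\xi\in\Omega$ and $z$ sufficiently large. This representation is a linear isomorphism, and it makes all the vectors non-negative. The generators span all affine functions, so the rank is $2L+3$.

\emph{Other cells give no anchors.} Fix a chain $a$, write $b_i=b_{a,i}$, and omit the first summand of~\eqref{eq:phi}, which is common to the chain. At a point $\xi\in\Omega$, let $\Phi$ be the largest value of a path function of this chain. Put
\[
e_i=\max\{|x_i-b_i|,\ |y_i-b_i^2|\},
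\]
so that $e_0=0$ and $\Phi\ge\gamma e_1\ge0$. For every key $b$,
\[
4B^2\bigl|\ell_b(x_{i-1},y_{i-1})-(b-b_{i-1})^2\bigr|\le4B^2(1+2B)e_{i-1}\le\Lambda e_{i-1}.
\]
Taking $b=b_{i-1}$ gives $\gamma^ie_i\le\Phi+\frac12\gamma^{i-1}e_{i-1}$. By induction, $\gamma^ie_i\le2\Phi$ for all $i$. If $b\ne b_{i-1}$, then since $|\pi|\le3B^2$, every function of the cell $(a,i,b)$ is at most
\[
\gamma^i(3B^2-4B^2+\Lambda e_{i-1})\le\Phi-\gamma^iB^2 .
\]
For such a function $\varphi$, the affine function $z-\varphi-\gamma^iB^2$ is non-negative wherever the box and path generators are. These generators span a cone that contains the positive constants, so by Farkas' lemma it contains $z-\varphi-\gamma^iB^2$. Hence $z-\varphi$ is a sum of two non-proportional elements of this cone, and it is not an anchor.

\emph{Path and box generators are anchors.} Take a path function of chain $a$ at level $i$. Set $\theta=a$ and $(x_l,y_l)=(b_l,b_l^2)$ for all $l$, and then move $x_i$ or $y_i$ by one unit so that its $\pi$ equals $1$. The point stays in $\Omega$. Its second summand in~\eqref{eq:phi} is now $\gamma^i$. For the other path functions of the chain, that summand is at most $\gamma^{i+1}\Lambda=\gamma^i/2$ at level $i+1$, and at most $0$ elsewhere. The functions of the other chains are smaller by the choice of $C$.

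For a suitable $z$, the chosen generator is thus the only negative one among the box and path generators. It is not in the cone of the others, so it spans an extreme ray. Finally, the box functions generate the face on which the coefficient of $z$ vanishes. This face is a cone over a cross-polytope, and each box function is extreme in it.
\end{proof}

\begin{thm}\label{thm:lower}
Let $3\le d\le r\le n/2$ and $k=r-d$. Suppose a quantum algorithm makes $Q$ column queries and finds, with probability at least $2/3$, the anchors of every matrix in $\R_+^{d\times n}$ that has rank $d$ and $r$ anchors. Then $Q=\Omega(\sqrt{nr})$. If $n\ge r^{11}$, then also
\[
Q=\Omega\left(\sqrt{\frac{n\,k\min\{k,d\}}{\log r}}\right).
\]
\end{thm}
\begin{proof}
For $3\le d'\le r'$, let $W(d',r')$ have the columns $(1,t,\dots,t^{d'-1})$ for $t=1,\dots,r'$. It has rank $d'$. Every column is an anchor, because the polynomial $(t-t_0)^2$ exposes column $t_0$.

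\emph{The first bound.} Form $r$ blocks of $N=2\lfloor n/(2r)\rfloor$ positions. Place the $a$-th column of $W(d,r)$ at one position of block $a$, and fill all other positions with the sum of the columns of $W(d,r)$. The output of the algorithm determines the parity of the number of anchors that lie in the first half of their block.

Relate two inputs if one is obtained from the other by moving one anchor to the other half of its block. Each input has $D=rN/2$ partners, all of opposite parity. Take a related pair and a position where they differ. The numbers of partners that differ at this position are $N/2$ for one input and $1$ for the other, with product $\lambda=N/2$. For such a relation, the adversary theorem of Ambainis~\cite{Amb} gives $Q=\Omega(D/\sqrt\lambda)=\Omega(\sqrt{nr})$.

\emph{The second bound.} If $d<8$ or $k<6$, it follows from the first. Otherwise set
\[
L=\min\Bigl\{\Bigl\lfloor\frac{d-6}2\Bigr\rfloor,\Bigl\lfloor\frac k6\Bigr\rfloor\Bigr\},\qquad
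g=\Bigl\lfloor\frac k{6L}\Bigr\rfloor,\qquad
n_0=\Bigl\lfloor\frac{n-r}4\Bigr\rfloor,\qquad
B=\Bigl\lfloor\frac{n_0}{gL\ln(100r)}\Bigr\rfloor .
\]
Since $gL\le r/6$ and $n\ge r^{11}$, we have $B\ge50g^2L^9$ and $K=gLB=\Theta(n/\log r)$. A random list of length $n_0$ contains all path cells with probability at least $1-gL\exp(-n_0/K)\ge0.99$.

Build the matrix of Lemma~\ref{lem:embed} from the list, and take its direct sum with
\[
W(d-2L-3,\ r-4gL-4L-2).
\]
This matrix is defined because $d\ge2L+6$ and $k\ge6gL$. Repeat a fixed column until there are $n$ columns. When the list contains all path cells, the result has rank $d$ and exactly $r$ extreme rays.

A column query can be simulated with two list queries. Once the anchors are known, reading at most $r$ further records reveals all the paths. This succeeds with probability at least $0.99\cdot2/3>1/2$, so Lemma~\ref{lem:chain} gives
\[
2Q+r>L\sqrt{gK}/100 .
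\]
The first bound implies $r=O(Q)$, and $gL^2=\Theta(k\min\{k,d\})$. The claim follows.
\end{proof}

\section{Conclusions and Future Work}

Linear dependence among the anchors is what forces a conical hull algorithm to search for them one at a time. A basis of anchors can be found in $O(\log d)$ detection steps and with nearly $\sqrt{nd}$ quantum queries. When $r=O(d)$ and $n\ge r^{11}$, each further anchor costs nearly a full search in the worst case.

Our bounds do not match when both $d$ and $r/d$ are large. There they differ by a factor of at most $\min\{\sqrt d,\sqrt{r/d}\}$, apart from logarithms. Other open questions are whether the condition $n\ge r^{11}$ can be relaxed, whether the factor $\log\log d$ can be removed, and whether these query bounds extend to noisy data.

\end{document}
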